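**TECHNICAL NOTE**

Claude

*Autonomous unpublished manuscript*

# On the Price of Feasibility in Quasiconvex Minimization under Linear Constraints

**Abstract.** Let $f$ be quasiconvex on $\mathbb R^n$ with an $L$-Lipschitz gradient, and let it attain its minimum over a polyhedron within distance $D$ of a feasible starting point. We count the evaluations needed to find a feasible point with Kuhn-Tucker residual at most $\epsilon$, uniformly in the dimension and the constraints. Put $\kappa=LD/\epsilon$. For methods that evaluate $f$ only at feasible points, randomized or not, the optimal count is $\kappa^{1+o(1)}$. A randomized least-distance method that evaluates $f$ within distance $D\kappa^{-2/5}$ of the polyhedron needs only $\kappa^{4/5}$ evaluations, up to logarithmic factors. The exponent $4/5$ is optimal for this distance and is unattainable at any polynomially smaller distance. The lower bounds use polytopes of exponential size.

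**Key Words.** Linear constraints, feasible methods, quasiconvex functions, pseudoconvex functions, acceleration, oracle complexity.

## 1. Introduction

We study the problem

$$(P)\quad \text{minimize } f(x), \tag{1}$$

$$\text{subject to } Ax=a,\quad Bx\le b, \tag{2}$$

whose feasible set is denoted by $R$. Throughout, $f$ is quasiconvex on $\mathbb R^n$, $\nabla f$ is $L$-Lipschitz, and Problem (P) has a solution within distance $D$ of a given $x_0\in R$. The numbers $L,D$ are known. With $\Pi_R$ the projection onto $R$, we call $x\in R$ an *$\epsilon$-Kuhn-Tucker point* if

$$\operatorname{res}(x):=L\,\|x-\Pi_R(x-\nabla f(x)/L)\|\le\epsilon .$$

In Ref. 1, Xue showed that, for quasiconvex $f$, the iterates of the least-distance procedure of Bazaraa and Goode (Ref. 2) converge to a Kuhn-Tucker point whenever they have an accumulation point. That procedure, like other feasible direction methods, stays inside $R$. We ask how fast any such method can be, and whether staying inside $R$ has a cost.

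A *query* returns $f$ and $\nabla f$ at one point. Put $\kappa=LD/\epsilon\ge2$. For convex $f$, feasibility costs nothing: up to logarithms, $\kappa^{1/2}$ queries are needed even without constraints, and accelerated methods attain this order with feasible queries (Refs. 3–5). For quasiconvex $f$ and $R=\mathbb R^n$, normalized gradient steps (Refs. 6–7) followed by ordinary ones give $O(\kappa)$. We know of no better published bound for this class. Acceleration is known for quasar-convex functions (Refs. 8–9), but that class does not contain the quasiconvex functions.

Call a method *$\omega$-feasible* if all its queries lie within distance $\omega\epsilon/L$ of $R$. Its output must always belong to $R$. We prove the following.

- (i) A deterministic $0$-feasible method needs $O(\kappa\log\kappa)$ queries (Theorem 2.1).
- (ii) A randomized $\kappa^{3/5}$-feasible method needs $\kappa^{4/5}$ queries, up to a power of $\log(\kappa+\|\nabla f(x_0)\|/\epsilon)$, whatever the constraints (Theorem 3.1).
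- (iii) For $0\le\omega\le\kappa^{3/5}$, every randomized $\omega$-feasible method needs $[\kappa(1+\omega)^{-1/3}]^{1-o(1)}$ queries on some problem with pseudoconvex $f$ (Theorem 4.1).

Thus (iii) matches both (i) and (ii). Acceleration is possible under arbitrary linear constraints, but only by leaving the feasible set.

**Remark 1.1.** Only queries are counted, and explicitly given convex subproblems are solved exactly. The proof of (ii) uses the hypotheses on $f$ only within distance $D\kappa^{-2/5}$ of $R$. We do not determine the exact exponent between the two cases (i) and (ii), and we claim no lower bound for $\omega>\kappa^{3/5}$.

## 2. Convergence Properties of a Feasible Algorithm

In Sections 2 and 3, we rescale so that $L=\epsilon=1$. A solution then lies within distance $\kappa$ of $x_0$. Every algorithm terminates as soon as it queries a feasible point with residual at most $1$. We write $B(x,s)$ for a closed ball, and we use

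$$f(y)\le f(x)\ \Rightarrow\ \nabla f(x)^T(y-x)\le0, \tag{3}$$

$$|f(y)-f(x)-\nabla f(x)^T(y-x)|\le\tfrac12\|y-x\|^2 . \tag{4}$$

The linear inequality in (3) is called the *cut* at $x$.

If $x\in R$ and $d=\Pi_R(x-\nabla f(x))-x$ has norm greater than $1$, a *unit step* replaces $x$ by $x+d/\|d\|\in R$.

**Lemma 2.1.**

- (i) A unit step decreases $f$ by more than $1/2$.
- (ii) If $b\in R$ and $f\ge f(b)-\Delta$ on $R\cap B(b,2\Delta+1)$, then unit steps from $b$ terminate after at most $2\Delta$ steps.
- (iii) If $Z$ is closed and convex, then $f(\Pi_Z(b-\nabla f(b)))\le f(y)+\|y-b\|^2$ for all $y\in Z$.

**Proof.** Since $\nabla f(x)^Td\le-\|d\|^2$, (i) follows from (4), and (ii) follows from (i). The projection in (iii) minimizes over $Z$ the quadratic upper bound given by (4), which exceeds $f(y)$ by at most $\|y-b\|^2$. □

The gradient at a constrained solution can be arbitrarily large. To allow for this, we add a linear term to the distance estimate of Ref. 1, Lemma 2.2.

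**Lemma 2.2.** For $1\le\Delta\le\kappa^2$, $O(\kappa^2\Delta^{-1}\log\kappa)$ feasible queries suffice to terminate or to find $b\in R$ with $f(b)\le\min_Rf+\Delta$.

**Proof.** Let $z\in B(x_0,\kappa)$ be a solution, and put $g=\nabla f(z)$ and $H=(\|g\|^2+2\Delta)^{1/2}$. By (4), $f\le f(z)+\Delta$ on $B(z-g,H)$.

Suppose that $x\in R$ has $f(x)>f(z)+\Delta$ and $\nabla f(x)\ne0$, and put $u=\nabla f(x)/\|\nabla f(x)\|$. Applying (3) to this ball gives $u^T(x-z)\ge H-u^Tg$, that is,

$$2Hu^T(x-z)\ge\|Hu-g\|^2+2\Delta. \tag{5}$$

Let $\alpha\in[1/2,1]$ and $x^+=\Pi_R(x-\alpha Hu)$. The function

$$U(x)=\|x-z\|^2+2\alpha g^T(x-z)$$

is nonnegative on $R$. The projection inequality and (5) yield

$$\begin{aligned}U(x^+)-U(x)&\le-\|x^+-x\|^2-2\alpha(Hu-g)^T(x^+-x)-2\alpha Hu^T(x-z)\\&\le-2\alpha\Delta\le-\Delta .\end{aligned}$$

Start from $x_1=\Pi_R(x_0-\nabla f(x_0))$. Since $z=\Pi_R(z-g)$, we have $\|x_1-z\|\le2\kappa$. Lemma 2.1(iii) and (4) give $g^T(x_1-z)\le3\kappa^2$. Hence $U(x_1)\le10\kappa^2$, and $O(\kappa^2/\Delta)$ steps suffice.

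Finally, $H$ lies between $\max\{1,\|\nabla f(x_0)\|-\kappa\}$ and $\|\nabla f(x_0)\|+3\kappa$. It is therefore enough to try $O(\log\kappa)$ powers of $2$ for the step length $\alpha H$ and keep the best point. □

**Theorem 2.1.** A deterministic $0$-feasible method finds an $\epsilon$-Kuhn-Tucker point of Problem (P) with $O(\kappa\log\kappa)$ queries.

**Proof.** Apply Lemma 2.2 and then Lemma 2.1(ii), with $\Delta=\kappa$. □

## 3. Convergence Properties of an Infeasible Algorithm

Put $K=\kappa+\|\nabla f(x_0)\|$ and $\Lambda=\lceil C\log K\rceil$, where $C$ is a large absolute constant. We verify in Lemma 3.4 that all queries stay within distance $K^{O(1)}$ of $x_0$. The sets and functions in Lemmas 3.1–3.3 are assumed to have size $K^{O(1)}$. In particular, on the region used, the oscillation of $f$ is less than $2^\Lambda$, and that of $\log c$ is less than $\Lambda$ for each function $c$ below.

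We use a standard fact about Moreau envelopes (see Ref. 10).

**(M)** Suppose that $\varphi+\frac\mu2\|\cdot\|^2$ is closed, proper and convex, and that $\gamma\mu\le1/2$. Then $\min_y[\varphi(y)+\|y-x\|^2/2\gamma]$ is attained at a unique point $\pi(x)$. Its gradient in $x$ is $(x-\pi(x))/\gamma$, which is $\gamma^{-1}$-Lipschitz.

Our basic iteration uses the bisection search of Ref. 8 and, as in Ref. 9, handles constraints through a Moreau envelope. Its data are a compact convex set $Z$, a positive convex Lipschitz function $c$, a level $\theta$, a number $m\ge1$, an auxiliary point $w$, and a point $y$ with $c(y)\ge4\max_Zc$. Put

$$F=\max\{f,\theta\},\qquad V=F+m\log c .$$

Call $\zeta\in Z$ *admissible* if $f(\zeta)\le\theta$, or if $\zeta$ satisfies the cuts at all points queried by the iteration.

**Lemma 3.1.** There is an iteration making $O(\Lambda^2)$ queries per step, all in $X=\operatorname{conv}(Z\cup\{y\})$, such that each step does one of the following:

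- (i) it stops at a point $y'\in X$ with $V(y')\le V(y)-m/8$;
- (ii) it computes a *charge*, and moves $w$ so that $\|w-\zeta\|^2$ decreases by at least this charge for every admissible $\zeta$.

The first $j$ charges sum to at least $mj^2/320$.

**Proof.** Let $W=c(y)$, and let $\Phi=F+mc/W$ on $X$, with $\Phi=+\infty$ elsewhere. Let $\hat\Phi$ and $\pi$ be given by (M) with $\gamma=1/2$. We first suppose that they can be computed exactly. Start with $x=y$.

At each step, find $\bar x\in[x,w]$ such that, with $a=\nabla\hat\Phi(\bar x)$,

$$\hat\Phi(\bar x)\le\hat\Phi(x),\qquad a^T(w-\bar x)\ge-m/16. \tag{6}$$

If $\hat\Phi(w)\le\hat\Phi(x)$, take $\bar x=w$. Otherwise bisect, keeping a segment whose end nearer to $x$ has value at most $\hat\Phi(x)$ and whose other end has a larger value. By the mean value theorem and (M), the nearer end satisfies (6) after $O(\Lambda)$ bisections.

Put $y'=\pi(\bar x)$. Then

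$$\hat\Phi(y')\le\Phi(y')=\hat\Phi(\bar x)-\|a\|^2/4, \tag{7}$$

so that, by induction, $\Phi(y')\le\Phi(y)$. Stop if $\Phi(y')\le\Phi(y)-m$ or if $u:=c(y')/W\le1/2$. In either case,

$$V(y')-V(y)=\Phi(y')-\Phi(y)-m(u-1-\log u)\le-0.19\,m .$$

Suppose that neither test holds. The vector $a$ is the sum of $\lambda\nabla f(y')$, a subgradient of $mc/W$, and a normal to $X$ at $y'$. Here $\lambda\in[0,1]$, and $\lambda=0$ if $f(y')<\theta$. For admissible $\zeta$, therefore,

$$a^T(\bar x-\zeta)\ge a^T(y'-\zeta)\ge m\,[c(y')-c(\zeta)]/W\ge m/4 .$$

Together with (6), this gives $a^T(w-\zeta)\ge3m/16$. Replace $x$ by $y'$ and $w$ by $w-ma/(8\|a\|^2)$. The charge is $m^2/(64\|a\|^2)$. If $a=0$, the charge is infinite and no admissible point exists.

By (7), $\sum\|a\|^2\le4m$ over the steps that do not stop. The Cauchy-Schwarz inequality shows that $j$ charges sum to at least $mj^2/256$.

It remains to compute $\pi$. The function $\Theta=\Phi+\|\cdot-\bar x\|^2$ is $1$-strongly convex. Given $y_i\in X$, replace $f$ in $\Theta$ by its linearization at $y_i$, add $\frac12\|\cdot-y_i\|^2$, and minimize to obtain $y_{i+1}$. This model lies between $\Theta$ and $\Theta+\|\cdot-y_i\|^2$. Evaluating it at $\frac34y_i+\frac14\pi(\bar x)$ shows that the gap in $\Theta$ contracts by the factor $7/8$.

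Thus $O(\Lambda)$ queries give $\pi,\hat\Phi,a$ to within any prescribed power of $1/K$, and the cut at the last query approximates the cut at $\pi(\bar x)$ equally well. Take this accuracy much finer than the final bisection interval. The inequalities above then remain true with $m/8$ in place of $0.19m$ and $3m/16$, and with $5m$ in place of $4m$. □

We run this iteration with a *budget* $\ell^2$, where $Z\subset B(w,\ell)$ initially, and we *abandon* it as soon as the charges exceed the budget. Abandonment proves that there is no admissible point. Several runs with the same $Z$ may share $w$ and one budget. Each charge is the squared displacement of $w$, so $w$ stays polynomially bounded.

The first application restores feasibility.

**Lemma 3.2.** Let $Z\subset R$, $f(y)\le\theta$ and $M\ge2\Lambda$. Unless they are abandoned, at most $8\Lambda$ runs with $m=M/2\Lambda$ produce $b\in Z$ with $f(b)\le\theta+M$. All queries lie in $\operatorname{conv}(Z\cup\{y\})$.

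**Proof.** Take $c=\delta+\operatorname{dist}(\cdot,Z)$, where $\delta$ is a sufficiently high fixed power of $1/K$. Repeat Lemma 3.1 while $c\ge4\delta$. Since $F\ge\theta$, with equality at the start, $V$ can decrease by at most $m\Lambda$. This bounds the number of runs. Since $V$ decreases, we always have $F\le\theta+m\Lambda=\theta+M/2$. Projecting the last point onto $Z$ changes $f$ by at most $1$. □

The second application removes a wide but thin set from consideration. This is where infeasible queries are needed.

**Lemma 3.3.** Let $\tau$ be affine, with $1/2\le\|\nabla\tau\|\le3/2$, and suppose that $f>t$ wherever $\tau<0$. Let $Z\subset B(v,\ell)$ be compact and convex, with $\tau\le G$ on $Z$. Suppose that a point $y$ is known with

$$f(y)\le t-M,\qquad M=800G^2\ge2\Lambda .$$

Then $\Lambda^{O(1)}(1+\ell/G)$ queries produce a system of cuts that has no solution in $Z$. All points used lie within distance $O(\Lambda^2G)$ of $\operatorname{conv}(Z\cup\{y\})$.

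**Proof.** Suppose that $f(y)\le t-E$, with $E\ge M$. We show how to double $E$ or finish. Take

$$c=G+\max\{\tau,0\},\qquad \theta=t-2E,\qquad m=E/2\Lambda .$$

We decrease $V$ repeatedly by $m/8$ until $f(y)\le\theta$. At all times, $f(y)\le t-E+m\Lambda=t-E/2$.

If $c(y)\ge8G$, apply Lemma 3.1 with $w=v$ and budget $\ell^2$. This takes $O(1+\ell/\sqrt m)$ steps. If the run is abandoned, the required cuts have been found.

If $c(y)<8G$, let $e=\nabla\tau/\|\nabla\tau\|$. For some $\alpha\in(0,14G]$, we have $\tau(y-\alpha e)=0$, and hence $f(y-\alpha e)\ge t$. By (4),

$$-\nabla f(y)^Te\ge(E/2-98G^2)/(14G).$$

Replacing $y$ by $y+Ge$ therefore decreases $f$ by at least $E/40$, and it multiplies $c$ by at most $3$. Either $f$ reaches $\theta$, or $V$ decreases by at least $E/40-m\log3\ge m/8$.

The function $V$ can decrease by at most $E+m\Lambda$. Hence $E$ is doubled after $O(\Lambda)$ such operations. Since $E$ cannot be doubled $\Lambda$ times, some run is abandoned. □

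We now define a recursive procedure $\mathcal A(b,D)$, for $b\in R$ and a radius $D\le\kappa$. In this definition and its analysis, $D$ denotes this variable radius. Put $Z_0=R\cap B(b,D)$. The procedure *succeeds* if it returns a point $y$, not necessarily feasible, with $f(y)\le\min_{Z_0}f$.

**Step 0.** If $D<\Lambda^{10}$, compute $\Pi_{Z_0}(b-\nabla f(b))$, make $\lceil2D^2\rceil$ unit steps, and return the last point. Otherwise, put

$$N=\lceil\Lambda^4D^{4/5}\rceil,\qquad s=D/\sqrt N,\qquad M=D^{2/3}/5,\qquad G=\sqrt{M/800}.$$

**Step 1.** Starting from $u_0=b$, compute

$$q_i=-\nabla f(u_i)/\|\nabla f(u_i)\|,\qquad u_{i+1}=\Pi_R(u_i+sq_i),\qquad 0\le i<N .$$

From now on, the procedure records its own queries and the points returned by its subcalls. Let $P$ be the polyhedron defined by the recorded cuts, and let $t$ be the least recorded value.

**Step 2.** Perform $\Lambda$ trials. In each trial, draw $i$ uniformly from $\{0,\dots,N-1\}$ and put

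$$\rho(y)=q_i^T(y-u_i)+\frac{s\|y-u_i\|^2}{2D^2}+\frac{\operatorname{dist}(y,R)^2}{256\,s}.$$

While $\lambda:=\min_P\rho\le3s$, execute the following *round*, in which $P,t,\lambda$ keep their values from the start of the round.

- (a) Solve the least-distance problem $v=\arg\min_P\rho$. Put $\tau(y)=\nabla\rho(v)^T(y-v)$ and $Z=P\cap\{\rho\le\lambda+G\}$.
- (b) Apply Lemma 3.2 to $Z_0$ and the best recorded point, with $\theta=t$, to obtain $b'\in Z_0$ with $f(b')\le t+M$. All these runs within $\mathcal A(b,D)$ share one auxiliary point, initially $b$, and one budget $D^2$. If they are abandoned, go to Step 3.
- (c) Call $\mathcal A(b',D^{2/3})$, which returns $y$. If $f(y)>t-M$, make at most $4M$ unit steps from $b'$ and end the entire computation.
- (d) Apply Lemma 3.3 to $\tau,Z,y$, with $\ell^2=2D^2G/s$.

**Step 3.** Return the best recorded point.

**Lemma 3.4.** With probability at least $1-1/K$, the procedure $\mathcal A(b,D)$ succeeds or terminates at a $1$-Kuhn-Tucker point. It makes $\Lambda^{O(1)}D^{4/5}$ queries, all within distance $D^{3/5}$ of $R$.

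**Proof.** Step 0 is covered by Lemma 2.1. Assume that $D\ge\Lambda^{10}$, so that $G\le s\le D/12$.

*The rounds are well defined.* On $P$, all three terms of $\rho$ are nonnegative. Hence points of $Z$ lie within $3D$ of $u_i$ and within $32s$ of $R$. It follows that $\|\nabla\rho(v)-q_i\|\le1/2$. By optimality and strong convexity, every $y\in P$ satisfies

$$\tau(y)\ge0,\qquad \rho(y)\ge\lambda+\tau(y)+s\|y-v\|^2/2D^2 .$$

Also, $P\supset\{f\le t\}$ by (3). Thus Lemma 3.3 applies, and each completed round raises $\lambda$ by at least $G$. The total number of rounds is at most

$$\Lambda(3s/G+1)\le\tfrac12D^{4/15}. \tag{8}$$

*Location of the queries.* By induction, their distance from $R$ is at most

$$32s+D^{2/5}+O(\Lambda^2G)\le D^{3/5}.$$

This distance does not accumulate over the rounds, because (b) does not increase it and every subcall starts in $Z_0$. The same induction places all queries within $O(D^2)$ of $b$.

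*Number of queries.* Part (d) costs $\Lambda^{O(1)}D^{8/15}$ per round. Part (b) consists of $I=O(\Lambda D^{4/15})$ runs in total. If the $\nu$th run incurs $j_\nu$ charges within the budget, then $\sum j_\nu^2\le640\Lambda D^2/M$. Hence

$$\sum j_\nu=O\big(D\sqrt{\Lambda I/M}\big)=O(\Lambda D^{4/5}).$$

By (8), the cost $T(D)$ satisfies

$$T(D)\le\Lambda^{O(1)}D^{4/5}+\tfrac12D^{4/15}\,T(D^{2/3}),$$

which gives the asserted bound. The final unit steps in (c) occur at most once and cost at most $D^{2/3}$.

*Correctness.* Let $z$ minimize $f$ on $Z_0$. If some $f(u_i)\le f(z)$, any return is successful. Otherwise, $h_i=q_i^T(z-u_i)\ge0$ by (3), and

$$\|u_{i+1}-z\|^2\le\|u_i-z\|^2-2sh_i+s^2 .$$

Therefore $\|u_i-z\|^2\le2D^2$ and $\sum h_i\le Ns$. At least half of the indices have $h_i\le2s$, and for these $\rho(z)\le3s$. A completed trial with such an index leaves $z\notin P$, so that $t<f(z)$.

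Each call draws such an index with probability at least $1-2^{-\Lambda}$. By (8), there are at most $\kappa$ calls. Thus, with probability at least $1-1/K$, every call that needs such an index draws one.

On this event, consider the two other exits, arguing by induction. Abandonment in (b) implies $f(z)>t$, since otherwise $z$ would have been admissible in all the shared runs. In (c), if the subcall succeeds and $f(y)>t-M$, then $f>f(b')-2M$ on $R\cap B(b',5M)$. Lemma 2.1(ii) then gives termination at a $1$-Kuhn-Tucker point. □

**Theorem 3.1.** A randomized $\kappa^{3/5}$-feasible method finds an $\epsilon$-Kuhn-Tucker point of Problem (P), with probability at least $1-1/\kappa$, using

$$O\big(\kappa^{4/5}\log^{C}(\kappa+\|\nabla f(x_0)\|/\epsilon)\big)$$

queries, where $C$ is an absolute constant.

**Proof.** If $\kappa<\Lambda^{10}$, use Lemma 2.1.

For $D\ge\Lambda^{10}$, we first convert a successful output $y$ of $\mathcal A(b,D)$ into a feasible point. For $\theta\ge f(y)$, apply Lemma 3.2 to $Z_0$, with $M=D^{2/3}/5$, $w=b$ and a new budget $D^2$. This costs $\Lambda^{O(1)}D^{2/3}$ queries. It either proves that $\theta<\min_{Z_0}f$ or gives a point of $Z_0$ with value at most $\theta+M$. Bisection on $\theta\in[f(y),f(b)]$ therefore yields

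$$b^+\in Z_0,\qquad f(b^+)\le\min\nolimits_{Z_0}f+D^{2/3}. \tag{9}$$

Now take $b=x_0$ and $D=\kappa$, and finish with at most $2\kappa^{2/3}$ unit steps. □

**Corollary 3.1.** For $1\le\omega\le\kappa^{6/11}$, a randomized $\omega$-feasible method finds an $\epsilon$-Kuhn-Tucker point with probability at least $1/2$, using $\Lambda^{O(1)}\kappa\,\omega^{-1/6}$ queries.

**Proof.** Put $D=\omega^{5/3}$. If $D<\Lambda^{10}$, use Theorem 2.1. Otherwise, apply Lemma 2.2 with $\Delta=\kappa\omega^{1/6}$, and then repeat the passage from $b$ to $b^+$ in (9).

Within $4\Delta/D+1$ repetitions, one of them decreases $f$ by less than $D/4$. Lemma 2.1(ii) then finishes in at most $D\le\kappa\omega^{-1/6}$ steps. The repetitions cost $\Lambda^{O(1)}(\Delta/D+1)D^{4/5}$ queries. The failure probability is at most $\kappa^{O(1)}2^{-\Lambda}$. □

## 4. Lower Bounds

**Theorem 4.1.** For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. For all sufficiently large $\kappa$ and all $0\le\omega\le\kappa^{3/5}$, there are a polytope $R$, a point $x_0\in R$, and a finite family of functions such that:

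- (i) each function is pseudoconvex on $\mathbb R^n$, has an $L$-Lipschitz gradient, and attains its minimum over $\mathbb R^n$ in $R\cap B(x_0,D)$;
- (ii) every randomized $\omega$-feasible method making at most $c_\eta[\kappa(1+\omega)^{-1/3}]^{1-\eta}$ queries fails to output an $\epsilon$-Kuhn-Tucker point, with probability at least $9/10$, for some function of the family.

The general plan, revealing one group of hidden coordinates per query, is classical (Refs. 4 and 11). Here the level sets are translated orthants, smoothed in a way that preserves quasiconvexity. The smoothing involves hidden coordinates, and the constraints keep the method away from every point where it has any effect.

Fix an integer $k\ge23$. Let $M$ be a large integer, let $N=M^k$, and let $r$ be an integer with $1\le r\le N$. Constants in $\lesssim,\gtrsim,\asymp$ depend only on $k$. Put $\beta=1/k$ and

$$\psi(a)=ra^\beta+a^{1/2+\beta},\qquad n_l=rM^l,\qquad w_l=1/\psi'(n_l),\qquad V_l=4^lM,\qquad A=2^k .$$

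The function $\psi'$ is decreasing and log-convex, and $a\psi'(a)$ is increasing. Moreover,

$$\beta\psi(a)\le a\psi'(a)\le\psi(a),\qquad |\psi''(a)|\le\psi'(a)/a,\qquad \psi(Aa)\ge2\psi(a),$$

$$w_0\le k,\qquad \sqrt{n_l}\big/(2M^2\sqrt r)\le w_l\le2\sqrt{n_l}\quad(0\le l\le k). \tag{10}$$

Let $J$ consist of the pairs $(j,l)$ with $1\le j\le N$ and $0\le l\le k$ such that $l=0$ or $n_l$ divides $j$. Define a curve $\xi:\mathbb R\to\mathbb R^J$ by

$$\xi_{jl}(j)=0,\qquad \dot\xi_{jl}(t)=V_lw_l\,\psi'(b_{jl}(t)),\qquad b_{jl}(t)=\min\{|t-j|,n_k\}+n_l .$$

A dot denotes differentiation in $t$. We call $(j,l)$ *fresh* at time $t$ if $|t-j|<An_{l+1}$. For fresh indices, $1\lesssim\dot\xi_{jl}\lesssim M$.

**Lemma 4.1.** There is a continuous function $h(t,p)$ on $\mathbb R\times\mathbb R^J_+$, concave and positively homogeneous in $p$, and with Lipschitz derivative in $t$, such that:

- (i) for $\|p\|=1$, $\dot h$ is uniformly bounded and bounded away from zero, and $|\ddot h|\lesssim M^2\dot h^3$ almost everywhere;
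- (ii) $h(t,p)\le p^T\xi(t)$, with equality if $p$ is supported on fresh indices.

**Proof.** Fix a smooth probability density $\phi$ supported in $[1,2]$. For $1\le i\le k$, put

$$\xi^0=\xi,\qquad \xi^i(t)=\int\xi(t+n_iu)\phi(u)\,du,\qquad S^i=\xi^i-\xi^{i-1}.$$

For $0\le i\le k$, put $v^i_{jl}=V_lw_l\psi'(b_{jl}+n_i)$.

On $[t,t+2n_i]$, we have $\dot\xi_{jl}\gtrsim v^i_{jl}(t)$, and the integral of $\dot\xi_{jl}$ is $\lesssim n_iv^i_{jl}(t)$. The latter bound is immediate if $b_{jl}\ge4n_i$, and otherwise follows from $\psi(a)\asymp a\psi'(a)$. Also,

$$\xi(t+n_i)-\xi(t+2n_{i-1})\le S^i\le\xi(t+2n_i)-\xi(t).$$

Hence, coordinatewise,

$$\dot\xi^i\asymp v^i,\qquad |\ddot\xi^i|\lesssim v^i/n_i,\qquad S^i\asymp n_iv^i,\qquad v^i\le v^{i-1}\le Mv^i. \tag{11}$$

Put $H_i=n_i^{1-\beta}\psi'(n_i)\asymp r+\sqrt{n_i}$ and $\sigma_i=p^TS^i/(H_i\|p\|)$. By (11),

$$S^i_{jl}/H_i\asymp V_lw_l\,n_i^\beta\,\psi'(b_{jl}+n_i)/\psi'(n_i).$$

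The last quotient is nondecreasing in $i$, by log-convexity. Thus $\sigma_{i+1}\ge3\sigma_i$ for large $M$.

Let $\chi(\sigma)$ equal $2$ for $\sigma\le1$, $2+(\sigma-1)^2/4$ for $1\le\sigma\le3$, and $\sigma$ for $\sigma\ge3$. Define $h(t,0)=0$ and

$$h(t,p)=p^T\xi^k(t)-\sum_{i=1}^kH_i\|p\|\,\chi(\sigma_i).$$

The function $u\chi(s/u)$ is jointly convex, and it is nondecreasing in $u$ because $\chi-\sigma\chi'\ge0$. Hence $h$ is concave in $p$.

Since $\chi(\sigma)\ge\sigma$, we have $h\le p^T\xi$. Fresh indices have $v^1_{jl}\gtrsim1$, and so $S^1_{jl}/H_1\gtrsim\sqrt M$. If $p$ is supported on them, all $\sigma_i\ge3$ and equality holds. This proves (ii).

Let $\|p\|=1$. Suppose that $i$ is the first index with $\sigma_i>1$, and put $v=p^Tv^i$. All later $\sigma$'s exceed $3$, so

$$\dot h=(1-\chi'(\sigma_i))\,p^T\dot\xi^i+\chi'(\sigma_i)\,p^T\dot\xi^{i-1}\gtrsim v,$$

$$|\ddot h|\lesssim M^2v/n_i+M^2v^2/H_i .$$

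The inequality $\sigma_i>1$ gives $v\gtrsim H_i/n_i\gtrsim n_i^{-1/2}\gtrsim1/H_i$. Thus $|\ddot h|\lesssim M^2\dot h^3$.

If all $\sigma_i\le1$, then

$$\dot h=p^T\dot\xi^k\gtrsim\psi'(n_k)/\psi'(r)\gtrsim n_k^{-1/2},$$

and $|\ddot h|\lesssim\dot h/n_k$ almost everywhere. This proves (i). □

Put $\gamma=M^{-3}$. For $x\in\mathbb R^J$, define

$$\Psi_x(t)=-t+\max_{p\ge0}\big[h(t,p)-p^Tx-\tfrac\gamma2\|p\|^2\big],\qquad g(x)=\min_{t\le N}\Psi_x(t). \tag{12}$$

The maximizer $p$ is unique, so $\dot\Psi_x(t)=\dot h(t,p)-1$.

**Lemma 4.2.** The function $g$ is pseudoconvex, has an $M^3$-Lipschitz gradient, and takes its minimum value $-N$ at every $x\ge\xi(N)$. If $t<N$ and $\dot\Psi_x(t)=0$, then $g(x)=\Psi_x(t)$ and $\nabla g(x)=-p$, where $p$ is the maximizer in (12).

**Proof.** Let $K_t=\{y:p^Ty\ge h(t,p)\text{ for all }p\ge0\}$. By duality, the maximum in (12) equals $\operatorname{dist}(x,K_t)^2/2\gamma$, and $x+\gamma p=\Pi_{K_t}x$. Lemma 4.1(ii) now gives the assertion about the minimum.

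For a unit vector $u\ge0$, let $\iota_u$ be the inverse of $h(\cdot,u)$, and put $\varphi_u=-\min\{\iota_u,N\}$. By Lemma 4.1(i), $|\iota_u''|\lesssim M^2$. Hence

$$\varphi(y)=\sup_u\varphi_u(u^Ty)$$

satisfies the hypothesis of (M) for large $M$. Since $\{\varphi\le-t\}=K_t$ for $t\le N$, the function $g$ is the Moreau envelope of $\varphi$. This proves the Lipschitz property.

Suppose that $t$ satisfies the first-order condition for minimizing $\Psi_x$ on $(-\infty,N]$. If $p=0$, then $t=N$ and $x$ minimizes $g$. Otherwise, put $u=p/\|p\|$, so that $h(t,u)=u^Tx+\gamma\|p\|$. The first-order condition says precisely that $s=h(t,u)$ minimizes the convex function

$$\varphi_u(s)+(s-u^Tx)^2/2\gamma,$$

whose minimum value is then $\Psi_x(t)$.

As $\varphi_u$ is nonincreasing, so is its Moreau envelope. Consequently,

$$u^Tx'\le u^Tx\ \Rightarrow\ g(x')\ge\Psi_x(t).$$

Taking $x'=x$ gives $g(x)=\Psi_x(t)$, and then $\nabla g(x)=-p$ by (M). The displayed implication is now the definition of pseudoconvexity. □

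Let $\mathcal C$ be the cone of vectors $x\ge0$ in $\mathbb R^J$ such that

$$x_{jl}/w_l\ge x_{j'l'}/w_{l'}\qquad\text{whenever } j\le j',\ l\le l'. \tag{13}$$

We call $x_{jl}/w_l$ the *height* of the coordinate. Put $\bar a=2V_k\psi(An_{k+1})$.

**Lemma 4.3.** Let $0\le i\le N-2$. Suppose that $\operatorname{dist}(x,\mathcal C)\le r$ and that $|x_{jl}|\le1/2$ for all $j>i$. Then:

- (i) among such points, $g(x)$ and $\nabla g(x)$ depend only on the coordinates with $j\le i+1$, and the other components of $\nabla g(x)$ vanish;
- (ii) if $x\in\mathcal C$, then $\|\nabla g(x)\|\lesssim1$, and there is a point $x'$ with

$$-\nabla g(x)^T(x'-x)\gtrsim\max\{1,\ M^{-4}r^{-1/2}\|x'-x\|\}. \tag{14}$$

The point $x'$ is obtained by replacing each height in a set of the form $\{j\le j_0,\ l\le l_0\}$ by its maximum with one number not exceeding $\bar a$.

**Proof.** Consider the unsmoothed function

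$$\Psi^0(t)=-t+\|(\xi(t)-x)_+\|^2/2\gamma .$$

At $t=i+3/2$, the index $(i+1,0)$ makes its derivative positive. Its minimum on $(-\infty,i+3/2]$ is therefore attained at an interior point $t$. There,

$$p^T\dot\xi(t)=1,\qquad p=(\xi(t)-x)_+/\gamma. \tag{15}$$

On this half-line, coordinates with $j\ge i+2$ have $\xi_{jl}\le-M/4$ and do not contribute.

We show that every index that is not fresh at $t$ satisfies $x_{jl}>\xi_{jl}(t)$. If $t-j\le-r$, this holds because $\xi_{jl}\le-Mr/2$ and $x_{jl}\ge-r$.

Suppose that $a=t-j\ge An_{l+1}$. Let $l'>l$ be the largest level with $An_{l'}\le a$, and let $j'$ be the multiple of $n_{l'}$ in $[j,j+n_{l'})$. The index $(j',l')$ is fresh, so (15) gives $p_{j'l'}\lesssim1$. Hence

$$x_{j'l'}\ge\xi_{j'l'}(t)-1\ge V_{l'}w_{l'}[\psi(a)-\psi(n_{l'})]-1\ge\tfrac12V_{l'}w_{l'}\psi(a)-1. \tag{16}$$

Applying (13) to a point of $\mathcal C$ within distance $r$ of $x$, we obtain

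$$x_{jl}\ge2V_lw_l\psi(a)-3r .$$

On the other hand, $\xi_{jl}(t)\le V_lw_l\psi(a)$, and $V_lw_l\psi(a)\ge Mn_l>3r$. This proves the claim.

For all times near $t$, the vector $(\xi-x)_+$ is therefore supported on fresh indices. By Lemma 4.1(ii), $\Psi_x=\Psi^0$ near $t$. Lemma 4.2 gives $g(x)=\Psi^0(t)$ and $\nabla g(x)=-p$, proving (i).

Now let $x\in\mathcal C$. Then $p_{jl}>0$ only if $0<t-j<An_{l+1}$. By (15), $\|p\|_1\lesssim1$, and some level $l$ has $\sum_jp_{jl}\gtrsim1/M$. Put $b=V_l\psi(An_{l+1})$. The coordinates of level $l$ with $p_{jl}>0$ have height at most $b$.

Form $x'$ by raising to $2b$ every smaller height with $j<t$ and level at most $l$. Then

$$p^T(x'-x)\gtrsim w_lb/M\ge1 .$$

If $t-j\ge An_{l+2}$, then (16) holds with $l'\ge l+2$, and (13) shows that the height is already at least $2b$. So only coordinates with $0<t-j<An_{l+2}$ change. By (10), the sum of their squared weights is $\lesssim n_{l+2}$. Thus $\|x'-x\|\lesssim bM\sqrt{n_l}$, and (14) follows from (10). □

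**Proof of Theorem 4.1.** Take a rooted tree of depth $N$ in which every internal node has $d$ children. For each node $v$ of depth $j$ and each $(j,l)\in J$, introduce a variable $y_{vl}$. Let $R$ be defined by

$$0\le y_{vl}\le\bar aw_l,\qquad \sum y_{vl}\le B,$$

$$y_{vl}/w_l\ge y_{v'l'}/w_{l'}\qquad(v\text{ equal to or an ancestor of }v',\ l\le l').$$

The numbers $B$ and then $d$ will be chosen large. Let $x_0=0$. For each path $v_1,\dots,v_N$ descending from the root, define

$$f(y)=g\big((y_{v_jl})_{(j,l)\in J}\big).$$

By Lemma 4.2, $f$ is pseudoconvex, and its gradient has Lipschitz constant $L_0=M^3$.

*Distance to a minimizer.* Give all coordinates on the path the height $V_k\psi(N)\lesssim M(r+\sqrt N)$, and set the others to zero. This point minimizes $f$ over the whole space. It belongs to $R$ if $B\ge B_0:=\bar a\sum_Jw_l$. By (10), $\sum_Jw_l^2\lesssim N$. Hence its norm is at most

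$$D_0=M^3(r+\sqrt N)\sqrt N .$$

*Size of the residual.* Let $y\in R$ have coordinates at most $1/2$ at the nodes $v_{N-1},v_N$. Raise its path coordinates as in Lemma 4.3(ii). This preserves all constraints except possibly the bound on the sum.

Multiply the resulting point by $B/(B+B_0)$ to obtain $y'\in R$. This rescaling moves it by at most $B_0[\bar aw_k(B+B_0)]^{1/2}/B$, which is less than $1/M$ for large $B$. Thus (14) remains true for $f,y,y'$. The projection inequality gives

$$-\nabla f(y)^T(y'-y)\le\operatorname{res}(y)\,\big(\|\nabla f(y)\|/L_0+\|y'-y\|\big).$$

Therefore

$$\operatorname{res}(y)>\epsilon_0:=M^{-5}r^{-1/2}. \tag{17}$$

*Information gained.* Draw the path uniformly, and fix the random choices of a method whose queries lie within distance $r$ of $R$. Count its output as a query. Call the $i$th query *blind* if its coordinates at $v_i,\dots,v_N$ have absolute value at most $1/2$.

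By Lemma 4.3(i) and induction, as long as the earlier queries are blind, the $i$th query coincides with a point determined by $v_1,\dots,v_{i-1}$. This point has at most $4B+16r^2$ coordinates of absolute value greater than $1/2$. Given $v_1,\dots,v_{i-1}$, each node of depth at least $i$ lies on the path with probability at most $1/d$.

Take $d\ge10N(4B+16r^2)$. With probability at least $9/10$, the first $N-1$ queries are all blind. By (17), none of them is an $\epsilon_0$-Kuhn-Tucker point. Averaging over the random choices of the method, we find one path for which the same probability bound holds.

*Choice of parameters.* Put $r=\lceil(1+\omega)^{2/3}\rceil$ and $Q=\kappa/\sqrt r$. Then $rL_0/\epsilon_0\ge r^{3/2}\ge\omega$, so the argument covers every $\omega$-feasible method. Since $\omega\le\kappa^{3/5}$, we have $r\lesssim\sqrt Q$.

Let $M=\lfloor(cQ)^{1/(k+22)}\rfloor$, with $c>0$ small. For large $\kappa$, we have $r\le N\le Q$, and

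$$L_0D_0/\epsilon_0=M^{11}(r+\sqrt N)\sqrt{Nr}\lesssim M^{11}\sqrt{QNr}\le\sqrt c\,\kappa .$$

Thus $L_0D_0/\epsilon_0\le\kappa$, and rescaling gives the prescribed $L,D,\epsilon$. Finally, $N\gtrsim Q^{k/(k+22)}$, and it suffices to choose $k$ with $22/(k+22)\le\eta$. □

**Corollary 4.1.** Consider problems with $\|\nabla f(x_0)\|\le LD$, and randomized methods that succeed with probability at least $1/2$. As $\kappa\to\infty$:

- (i) the optimal number of queries for $0$-feasible methods is $\kappa^{1+o(1)}$;
- (ii) the optimal number for $\kappa^{3/5}$-feasible methods is $\kappa^{4/5+o(1)}$;
- (iii) for each fixed $\sigma\in(0,3/5)$, there is $\delta>0$ such that the optimal number for $\kappa^\sigma$-feasible methods lies between $\kappa^{4/5+\delta}$ and $\kappa^{1-\delta}$.

**Proof.** The functions of Theorem 4.1 satisfy $\|\nabla f(x_0)\|\le LD$, since their gradients vanish within distance $D$ of $x_0$. Combine that theorem with Theorems 2.1 and 3.1 and Corollary 3.1. □
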